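# Summing the Odds: A Short Self-Contained Proof of Consistency for CGES

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be sampled repeatedly and its answers weighted by confidence. The main theorem on *Confidence-Guided Early Stopping* (CGES; Aghazadeh et al., 2025) states that the resulting scores concentrate on the correct answer under a first-moment drift condition. Its proof invokes the strong law of large numbers, which carries the whole difficulty: the two-candidate case of the theorem already implies that law. We prove the theorem at full strength by *summing the odds of a wrong answer over time*. One inequality and dominated convergence show that the sum is finite, so its terms tend to zero. The proof needs no law of large numbers, maximal inequality, martingale, zero–one law, or perturbation of the drift.

## 1 Introduction

Repeated sampling is a standard way to make large language models (LLMs) more reliable. Self-consistency (Wang et al., 2023) returns the most frequent of several sampled answers. CGES (Aghazadeh et al., 2025) also uses a confidence attached to each sample. It scores each candidate by a product of likelihood factors and stops when one normalized score is large enough.

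The main guarantee for CGES, Theorem 3.5 of that paper, allows noisy confidences that may depend on the response. It assumes only a first moment for the log-odds of the confidence, so variance bounds and exponential moments are unavailable. The original argument takes logarithms and cites Kolmogorov's strong law of large numbers (SLLN). Any proof of the theorem is also a proof of the SLLN (Proposition 3.4). A simpler proof must therefore improve on the original argument *completed by the shortest proofs of the SLLN*.

Those proofs bound a random walk, or its averages, on one side. To conclude that the odds of a wrong answer tend to zero, one applies such a bound with an $\varepsilon$-margin in the drift. We work with the sum of the odds instead. It obeys a linear recursion, and its finiteness gives the conclusion at once.

This note makes three contributions:

- We prove the noisy-confidence theorem, including its converse, under the original hypotheses (Theorem 3.3). **The entire proof is in Appendices A and C.**
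- We prove the calibrated-confidence theorem by a classical square-root computation, which removes its integrability hypothesis and gives an exponential error bound (Theorem 3.2).
- We identify the steps saved relative to earlier short arguments (Section 4).

## 2 Related Work

Adaptive versions of *self-consistency* stop when the sampled answers agree sufficiently (Aggarwal et al., 2023; Li et al., 2024), and Taubenfeld et al. (2025) weight votes by confidence. Ota et al. (2026) give anytime-valid guarantees for voting with weights in $[0,1]$. In CGES the effective weights are log-odds, which may be negative and unbounded. The model, the scoring rule and the two consistency theorems studied here are due to Aghazadeh et al. (2025).

A separate literature seeks *short proofs of the SLLN*. Curien (2022) combines truncation, time reversal and optional sampling. Chin (2021) and Fitzsimmons (2021) use the recursion for the running extremum that goes back to Garsia (1965). Fitzsimmons also reports a similar argument that Douc attributes to Delyon. Diskin and Kireeva (2026) partition a bad event by a last exceedance time and apply exchangeability.

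The closest argument to ours is the proof of Birkhoff's theorem presented by Katok and Hasselblatt (1995, §4.1). It compares a running maximum with its shifted copy, integrates over the event that the maximum diverges, and applies dominated convergence. We borrow that scheme. We also use the independence of the first sample from the bad event, as Diskin and Kireeva do.

The series we study is a *perpetuity*. Its recursion and the convergence criterion in Lemma 3.1 are classical (Vervaat, 1979; Goldie and Maller, 2000), and the criterion is ordinarily deduced from the SLLN. Korshunov (2016) uses the fact that the logarithm of a large perpetuity moves almost like a random walk. Our contribution is to run the scheme above on the perpetuity in place of the maximum, which proves the criterion directly. We do not know of an earlier proof that does this.

## 3 Series-Based Approach

### 3.1 Problem Setting and Notations

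Fix candidates $\mathcal U=\{a_1,\dots,a_K\}$ with $K\ge2$, and let $I$ be the index of the correct one. Call $t$ produces an answer $R_t\in\mathcal U$ and a confidence $C_t\in(0,1)$. Put

$$
\theta(c)=\frac{1-c}{K-1},\qquad
\ell(c)=\log\frac{c}{\theta(c)},\qquad
q_i(r,c)=\begin{cases}c,&r=a_i,\\ \theta(c),&r\ne a_i.\end{cases}
$$

After $m$ calls, the unnormalized and normalized CGES scores are

$$
A_i^{(m)}=\prod_{t=1}^m q_i(R_t,C_t),\qquad
X_i^{(m)}=\frac{A_i^{(m)}}{\sum_{j=1}^K A_j^{(m)}}.
$$

Empty products equal $1$. We call $A_k^{(m)}/A_i^{(m)}$ the *odds* of $a_k$ against $a_i$.

**Assumptions.** Aghazadeh et al. consider four conditions.

1. Given $I$, the pairs $(R_t,C_t)$ are i.i.d.
2. The index $I$ is uniform.
3. Confidences are calibrated: $\mathbb P(R_t=r\mid C_t,I=i)=q_i(r,C_t)$.
4. The law $\nu$ of $C_t$ given $I=i$ is the same for every $i$.

If all four hold, then given $I=i$ the first $m$ observations have density $A_i^{(m)}$ with respect to $(\text{counting measure}\otimes\nu)^{\otimes m}$. By Bayes' rule, $X_i^{(m)}$ is then the posterior probability of $I=i$. The main theorem needs only Assumption 1.

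From now on we condition on $I$ and label the correct answer $a_1$.

### 3.2 Summability of Random Products

All the probability in the main theorem is contained in the following lemma.

**Lemma 3.1 (Summable products).** *Let $W_1,W_2,\dots$ be i.i.d. with values in $(0,\infty)$. If $\log W_1$ is integrable and $\mathbb E\log W_1<0$, then*

$$
Z:=\sum_{m\ge0}W_1\cdots W_m<\infty\quad\text{almost surely.}
$$

**Proof Sketch.** Let $Z_n$ be the sum over $m\le n$, and let a prime denote the same quantity built from $W_2,W_3,\dots$. Since $Z=1+W_1Z'$, the event $D=\{Z=\infty\}$ equals $\{Z'=\infty\}$. Hence

$$
0=\mathbb E\Big[\mathbf 1_D\log\frac{Z_n}{Z_n'}\Big]
\le\mathbb E\Big[\mathbf 1_D\log\Big(W_1+\frac1{Z_n'}\Big)\Big]
\longrightarrow\mathbb P(D)\,\mathbb E\log W_1,
$$

which forces $\mathbb P(D)=0$. Appendix A justifies each relation.

### 3.3 Theoretical Analysis: Ideal Scenario

Under calibration even the lemma is unnecessary, because the sum of the square roots of the odds has finite mean.

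**Theorem 3.2.** *Suppose Assumptions 1 and 3 hold and $\mathbb P(C_1\ne1/K)>0$. Then almost surely $X_1^{(m)}\to1$ and $X_k^{(m)}\to0$ for all $k\ne1$. Moreover,*

$$
\mathbb P\Big(\max_{k\ne1}X_k^{(m)}\ge X_1^{(m)}\Big)\le(K-1)\rho^m,
\qquad
\rho:=1-\mathbb E\Big[\big(\sqrt{C_1}-\sqrt{\theta(C_1)}\big)^2\Big]<1.
$$

**Proof Sketch.** The square root of the odds of a wrong answer has mean $\rho^m$. Summing over $m$ gives convergence, and Markov's inequality gives the bound. This is the affinity method of Bhattacharyya (1943) and Kakutani (1948). The details are in Appendix B.

Averaging over $I$ recovers Theorem 3.2 of Aghazadeh et al., whose hypotheses include $\mathbb P(C_1=1/K)=0$ and $\mathbb E|\ell(C_1)|<\infty$.

### 3.4 Theoretical Analysis: Noisy Confidence Signals

We turn to the main theorem, in which answers and confidences may be related in any way.

**Theorem 3.3 (Aghazadeh et al., 2025, Theorem 3.5).** *Let the pairs $(R_t,C_t)$ be i.i.d. with any law on $\mathcal U\times(0,1)$ for which $\mathbb E|\ell(C_1)|<\infty$. For $k\ne1$ put*

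$$
\mu_k=\mathbb E\big[(\mathbf 1\{R_1=a_1\}-\mathbf 1\{R_1=a_k\})\,\ell(C_1)\big].
$$

*(i) If all the $\mu_k$ are positive, then almost surely $X_1^{(m)}\to1$ and $X_k^{(m)}\to0$ for all $k\ne1$.*

*(ii) If some $\mu_k$ is negative, then almost surely $X_1^{(m)}\to0$.*

**Interpretation.** Each call multiplies the odds of $a_k$ against $a_1$ by an independent factor whose mean logarithm is $-\mu_k$. The sign of $\mu_k$ decides which of the two candidates is eliminated.

**Proof Sketch.** A normalized score is at most the odds of its candidate against any other. Lemma 3.1 sends the relevant odds to zero. Apply it to the factors for (i) and to their reciprocals for (ii). The details are in Appendix C.

The next statement is not used in the proof. It shows why citing the SLLN leaves all the work to the citation.

**Proposition 3.4 (The theorem contains the strong law).** *The case $K=2$ of Theorem 3.3(i) implies that $(\xi_1+\dots+\xi_m)/m\to\mathbb E\xi_1$ almost surely, for every i.i.d. integrable real sequence $(\xi_t)$.*

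**Proof Sketch.** The map $\ell$ is a bijection from $(0,1)$ onto $\mathbb R$, so every random walk with integrable steps is the log-odds process of some CGES instance. See Appendix D.

## 4 Comparison with Earlier Proofs

### 4.1 Setup

Every route to Theorem 3.3 considered here uses the algebra of Appendix C, which leaves the claim $W_1\cdots W_m\to0$. Table 1 compares the proofs on this claim alone, omitting whatever they need only for the two-sided SLLN. All of them use independence or stationarity, together with a convergence theorem for integrals.

| Argument | Object studied | Further devices | Needs an $\varepsilon$-margin |
|---|---|---|---|
| Curien | Record times | Truncated increments, time reversal, optional sampling | Yes |
| Chin | Running minimum | Maximal inequality, upgrade from positive to full probability | Yes |
| Fitzsimmons | Running minimum | Piecewise linear recursion, zero–one law | Yes |
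| Diskin–Kireeva | Upper limit of averages | Partition by last exceedance, exchangeability | Yes |
| Katok–Hasselblatt | Running maximum | Piecewise linear recursion | Yes |
| This note | Sum of the odds | Linear recursion | No |

*Table 1: What each argument uses to show that the odds tend to zero.*

### 4.2 What the Sum Saves

In the present setting, the Katok–Hasselblatt argument has three stages.

1. Choose $0<\varepsilon<-\mathbb E\log W_1$ and form an auxiliary walk $S_m$ with increments $Y_t=\log W_t+\varepsilon$.
2. For $M_n=\max_{0\le m\le n}S_m$, derive $M_{n+1}-M_n'=\max(Y_1,-M_n')$. Integrate over $\{\sup_nM_n=\infty\}$ to show that this event is null.
3. Return to the original sequence through $W_1\cdots W_m\le\exp(\sup_nM_n-\varepsilon m)$.

Stages 1 and 3 are there because a bounded sequence need not tend to zero. A summable sequence does, so our proof omits both. It keeps the integration in stage 2, where the identity for maxima becomes the distributive law $Z_{n+1}=1+W_1Z_n'$.

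## 5 Conclusions

Both consistency theorems for CGES follow from the fact that the terms of a convergent series tend to zero. With calibrated confidences, the relevant series has finite mean. With noisy confidences, comparing the series with its shifted copy shows that it is finite almost surely.

## Limitations

Theorem 3.3 and the statement of Lemma 3.1 are known, and the method of Theorem 3.2 is classical. Only the direct proof of the lemma, and the resulting proof of Theorem 3.3, are offered as new. Simplicity is partly a matter of judgment, and the gain over the closest argument is the specific one described in Section 4.2. That gain concerns the CGES theorem: deducing the SLLN itself still requires shifting the drift. Like the original, Theorem 3.3 is asymptotic, fixes the candidate set, and leaves open the case $\min_k\mu_k=0$.

## Appendix A: Full Proof of Lemma 3.1

Let $Z_n=\sum_{m=0}^nW_1\cdots W_m$. Define $Z_n'$ and $Z'$ like $Z_n$ and $Z$, but from the sequence $W_2,W_3,\dots$.

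**Step 1 (shift).** Factoring out $W_1$ gives

$$
Z_n\le Z_{n+1}=1+W_1Z_n',\qquad Z=1+W_1Z'.
$$

Thus $D:=\{Z=\infty\}$ equals $\{Z'=\infty\}$ and is independent of $W_1$. The variables $\mathbf 1_D\log Z_n$ and $\mathbf 1_D\log Z_n'$ have the same law, being the same function of the original and the shifted sequence. They are integrable, because $1\le Z_n\le\prod_{t\le n}(1+W_t)$ and $\log(1+W_t)\le\log2+|\log W_t|$.

**Step 2 (expectation).** It follows that

$$
0=\mathbb E\Big[\mathbf 1_D\log\frac{Z_n}{Z_n'}\Big]
\le\mathbb E\Big[\mathbf 1_D\log\Big(W_1+\frac1{Z_n'}\Big)\Big].
$$

The last logarithm lies between $\log W_1$ and $\log(1+W_1)$, and on $D$ it tends to $\log W_1$ as $n\to\infty$. Dominated convergence and independence give

$$
0\le\mathbb E[\mathbf 1_D\log W_1]=\mathbb P(D)\,\mathbb E\log W_1.
$$

Since $\mathbb E\log W_1<0$, we have $\mathbb P(D)=0$. ∎

## Appendix B: Full Proof of Theorem 3.2

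**Step 1 (one sample).** Fix $k\ne1$. Write $W_t=q_k(R_t,C_t)/q_1(R_t,C_t)$ and $\theta=\theta(C_1)$. By Assumption 3 and the identity $C_1+(K-1)\theta=1$,

$$
\begin{aligned}
\mathbb E\big[\sqrt{W_1}\mid C_1\big]
&=\sum_{r\in\mathcal U}\sqrt{q_1(r,C_1)\,q_k(r,C_1)}\\
&=2\sqrt{C_1\theta}+(K-2)\theta
=1-\big(\sqrt{C_1}-\sqrt\theta\big)^2.
\end{aligned}
$$

So $\mathbb E\sqrt{W_1}=\rho$. Since $c=\theta(c)$ only for $c=1/K$, we have $\rho<1$.

**Step 2 (summation).** By independence, $\big(A_k^{(m)}/A_1^{(m)}\big)^{1/2}$ has mean $\rho^m$. The sum of these variables over $m$ has finite mean, so they tend to zero almost surely. Hence $X_k^{(m)}\le A_k^{(m)}/A_1^{(m)}\to0$ for each $k\ne1$, and $X_1^{(m)}\to1$ because the scores sum to one.

Markov's inequality gives $\mathbb P(A_k^{(m)}\ge A_1^{(m)})\le\rho^m$. A union bound over $k\ne1$ finishes the proof. ∎

## Appendix C: Full Proof of Theorem 3.3

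Fix $k\ne1$. The variables $W_t=q_k(R_t,C_t)/q_1(R_t,C_t)$ are positive and i.i.d. Since $q_i(r,c)=\theta(c)\exp(\mathbf 1\{r=a_i\}\,\ell(c))$,

$$
\log W_t=(\mathbf 1\{R_t=a_k\}-\mathbf 1\{R_t=a_1\})\,\ell(C_t),
$$

which is integrable with mean $-\mu_k$.

**Positive drift.** If $\mu_k>0$, the series in Lemma 3.1 converges, so almost surely

$$
X_k^{(m)}\le A_k^{(m)}/A_1^{(m)}=W_1\cdots W_m\to0.
$$

If this holds for every $k\ne1$, then $X_1^{(m)}=1-\sum_{k\ne1}X_k^{(m)}\to1$ almost surely.

**Converse.** If $\mu_k<0$, the lemma applies to $1/W_t$, so almost surely

$$
X_1^{(m)}\le A_1^{(m)}/A_k^{(m)}=W_1^{-1}\cdots W_m^{-1}\to0.\qquad∎
$$

## Appendix D: Full Proof of Proposition 3.4

Let $S_m=\xi_1+\dots+\xi_m$ and fix a rational $b<\mathbb E\xi_1$. Take $K=2$, $R_t=a_1$ and $C_t=1/(1+e^{b-\xi_t})$. Then $\ell(C_t)=\xi_t-b$ is integrable, and $\mu_2=\mathbb E\xi_1-b>0$. By Theorem 3.3(i),

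$$
e^{S_m-mb}=X_1^{(m)}/X_2^{(m)}\to\infty\quad\text{almost surely},
$$

so $\liminf_m S_m/m\ge b$. Intersecting these countably many almost sure events gives $\liminf_m S_m/m\ge\mathbb E\xi_1$. The same argument for $-\xi_t$ gives $\limsup_m S_m/m\le\mathbb E\xi_1$ almost surely. ∎
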